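# Models That Cannot Prove Their Own Correctness Succinctly: Lower Bounds for Smooth Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

If a model always answers correctly, can a model of the same kind prove its answers in a short conversation? We show that the answer can be no, however the verifier is designed within its resource bound.

We study *smooth* transformers: constant-depth softmax transformers of arbitrary width whose Lipschitz constants and number of heads are $N^{o(1)}$ on inputs of length $N$. They include all $\mathsf{AC}^0$ circuits. We exhibit tasks that such a model answers with one token on every input, and that have Interactive Proofs with polylogarithmic communication. Yet on a suitable input distribution, a smooth Self-Proving model must generate $N^{1-o(1)}$ tokens, counting its chain of thought.

This bound is unconditional and tight for streaming verifiers with $N^{o(1)}$ memory and passes, with any number of rounds. For public-coin verifiers of any fixed polynomial running time, it holds under the non-uniform Exponential Time Hypothesis. Under the nondeterministic form of that hypothesis, private coins still leave a conversation of $N^{1/2-o(1)}$ tokens. The smoothness threshold is sharp: raising it to $N^{\delta}$, for any fixed $\delta>0$, allows polylogarithmic proofs of all these tasks at constant depth.

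## 1 Introduction

Carol gives a language model a long ledger and asks whether any entry breaks a rule. The model says that none does. Attention is well suited to this question, since one head can scan the ledger for an offending entry. But Carol wants a proof, and the model has no entry to point to. She knows that the sum-check protocol proves such statements in a very short conversation. However, sum-check asks its prover for exact sums over the whole ledger, which looks much harder than answering her question. Could she design a protocol that suits the model better?

Amit, Goldwasser, Paradise and Rothblum (2024) introduced *Self-Proving models*, which convince a verifier of their answers on most inputs, while the verifier is sound on all inputs. Their convergence theorem assumes that the model family contains a good prover, and its sample bound favors short transcripts. Their experiment shows a gap between answering and proving. A transformer trained on transcripts is correct on 98.8% of inputs but convinces the verifier on 60.3%, and this rises to 96% once it writes intermediate steps. It is natural to ask whether such gaps are a defect of the chosen proof system.

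We show that, for smooth transformers, a gap can be inherent. *Soundness forces the honest prover to react to parts of the input that do not affect the answer.* If its messages would be the same after part of the ledger is rewritten, they also vouch for a ledger with a violation hidden in that part. The verifier must then check that part unaided.

We prove the following results.

- **Prover elimination (Section 4).** Suppose the input consists of $n$ independent blocks and a smooth transformer generates $C$ tokens. For a public-coin verifier, the model is about as convincing when it never sees a random set of $n/(CN^{o(1)})$ blocks. A version of this holds for arbitrary verifiers.
- **Lower bounds (Section 5).** We derive the bounds in Table 1. We also characterize a whole family of tasks, one for each Boolean function. In this family, a smooth transformer can convince a small streaming verifier with $N^{o(1)}$ tokens on every distribution only if a small streaming algorithm needs no prover at all.
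- **Upper bounds (Section 6).** Linearly many tokens suffice for our basic streaming task. Polylogarithmically many suffice for every task in Table 1 once the smoothness parameter is $N^\delta$.

**Table 1: Tokens needed by a smooth transformer.** Each task has a proof system with polylogarithmic communication whose verifier meets the stated bound.

| Task | Verifier | To answer | To prove | Assumption |
|---|---|---|---|---|
| OR of table lookups | streaming, $N^{o(1)}$ bits | 1 | $N^{1-o(1)}$ | none |
| Batch unsatisfiability | time $N^a$, public coins | 1 | $N^{1-o(1)}$ | non-uniform ETH |
| Batch unsatisfiability | time $N^a$, private coins | 1 | $N^{1/2-o(1)}$, counting both parties | its nondeterministic form |
| Orthogonal Vectors (OV) | quasi-linear time, public coins | 1 | $N^{1/2-\varepsilon}$ | non-uniform OV conjecture |

These bounds concern what a model can represent. They therefore apply to Transcript Learning, to Reinforcement Learning from Verifier Feedback, and to any other training method whose output is smooth.

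## 2 Related Work

**Learned provers.** Our framework, including annotations, is that of Amit et al. (2024). Kirchner et al. (2024) observe an empirical cost of making model outputs checkable. Mousavi-Hosseini and Erdogdu (2026) prove barriers to learning from outcome rewards when the model family contains a good policy. In our setting it contains none.

**The power needed to prove.** Whether the ability to solve a problem suffices to prove its answers is the subject of program checking (Blum and Kannan, 1995) and competitive proofs (Bellare and Goldwasser, 1994). Hirahara and Santhanam (2022) study an average-case form. Those provers may perform arbitrary polynomial-time computation. Other lower bounds leave the prover unrestricted and limit the protocol, by forbidding interaction (Klauck, 2003; Chakrabarti et al., 2014) or by allowing very few prover bits (Goldreich, Vadhan and Wigderson, 2002). Such bounds cannot give our results, because our tasks do have efficient protocols (Lund et al., 1992; Cormode, Thaler and Yi, 2011).

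**Sensitivity of transformers.** Constant-depth circuits have low average sensitivity (Boppana, 1997). Related limitations of transformers are due to Hahn (2020), Hao, Angluin and Frank (2022), Hahn and Rofin (2024), and Kozachinskiy, Steifer and Wałęga (2026). Closest to us, Amiri et al. (2025) use random restrictions to show that hard-attention transformers need linear chains of thought for functions such as parity. There, the answer itself is sensitive. Here the answer is easy, no particular proof string is required, and the model talks to an adaptive party that also knows the input.

**Ideas we borrow.** We use Håstad's (2014) multi-switching lemma in the form of Bene Watts et al. (2019), and the disjointness argument of Bar-Yossef et al. (2004). Embedding disjointness through block sensitivity follows Zhang (2009) and Göös and Pitassi (2014). Our private-coin argument adapts ideas from instance compression (Fortnow and Santhanam, 2011; Drucker, 2015), which Bitansky et al. (2024) applied to batch proofs. Simulating a circuit with one filler token per gate appears in London and Kanade (2025).

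## 3 Defining Smooth Provers

### 3.1 Preliminaries

Fix an alphabet $\Sigma$, an input length $N$ and a ground truth $F^*$. A prover announces an output $y$, then exchanges fixed-length messages with a probabilistic verifier $V$ that holds $x\in\Sigma^N$. The verifier has *soundness error* $s$ if, whenever $y\ne F^*(x)$, every prover is accepted with probability at most $s$.

The *Verifiability* of a model on a distribution $\mu$ is its probability of being accepted when $x\sim\mu$. A model that is always wrong may have Verifiability $s$. We therefore say that a model has *advantage* $\gamma>0$ if its Verifiability is at least $s+\gamma$.

A distribution $\mu$ is a *product of $n$ blocks* if the input positions are partitioned into $n$ sets, not necessarily contiguous, whose contents $x_1,\dots,x_n$ are independent.

**Definition 3.1 (Blind provers and revealing verifiers).** A prover is *blind* if its messages depend only on the verifier's queries and its own coins. A verifier is *$Q$-revealing* if, for every fixing of its coins and every deterministic blind prover, its sequence of queries takes at most $2^Q$ values as $x$ varies.

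Public-coin verifiers are $0$-revealing, however long their queries are. Any verifier that sends $Q$ bits is $Q$-revealing.

**Definition 3.2 (Efficient verifiers).** A *$w$-bit streaming verifier* reads $x$ in left-to-right passes and does not communicate during a pass. Its number of passes times its memory in bits is at most $w$. It may be non-uniform, and its time and coins are free.

A *time-$t$ verifier* is a random-access machine whose description length and running time, including all communication, are at most $t$.

A $w$-bit streaming verifier is $w$-revealing, since the input affects its queries only through its memory at the end of each pass. Neither definition limits the number of rounds.

### 3.2 Smooth Transformers

The model's context is $x$ followed by a *transcript*. According to a fixed schedule, each transcript position is written by $V$, generated by the model, or filled with a fixed *blank* token. A fixed rule that does not see $x$ extracts $y$ and the messages to $V$ from the generated tokens. The other generated tokens are annotations, that is, chain of thought.

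Throughout, $C\ge1$ is the number of generated tokens. Annotations count toward $C$, and blanks do not.

**Definition 3.3 (Smooth transformer).** A depth-$L$ transformer has hidden states $h^\ell_j$ in the unit ball of a Euclidean space of any dimension. The state $h^0_j$ is a function of $j$ and the $j$th token. In layer $\ell$, each head at position $j$ has a fixed nonempty set of positions $k\le j$, over which it computes

$$\sigma_k=\sigma(h^{\ell-1}_j,h^{\ell-1}_k),\qquad Z=\sum_k e^{\sigma_k},\qquad u=\sum_k\frac{e^{\sigma_k}}{Z}\,h^{\ell-1}_k .$$

With head outputs $u_1,\dots,u_H$, the new state is $h^\ell_j=\varphi(h^{\ell-1}_j,u_1,\dots,u_H)$. A token generated at position $j+1$ is sampled from the distribution $\psi(h^L_j)$. The maps may depend arbitrarily on the layer, head and positions.

For $\Lambda\ge2$, the transformer is *$\Lambda$-smooth* if:

- $\sigma$, $\varphi$ and $\psi$ are $\Lambda$-Lipschitz in each argument on the unit ball, where $\varphi$ maps into the unit ball and $\psi$ is measured in total variation (TV) distance;
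- $H\le\Lambda$, and both $|\Sigma|$ and the context length are at most $2^\Lambda$.

A family of transformers is *smooth* if $L=O(1)$ and $\Lambda=N^{o(1)}$.

**Remark 3.4 (Scope).** Take a standard softmax transformer. Suppose that $B$ bounds its embedding and bias norms, its operator norms, the Lipschitz constants of its activations and normalizations, its number of heads and its inverse sampling temperature. After storing value vectors in the hidden state and rescaling, the Lipschitz constants above are $B^{O(L)}$. In particular, attention scores may grow like $\log N$, which lets a head single out one position. Constant-depth circuits of size $2^{N^{o(1)}}$ are also smooth (Proposition 6.1).

## 4 Eliminating the Prover

Our main tool says that a verifier cannot tell whether a smooth model has read the true input or a partly rewritten one.

**Theorem 4.1.** For every $L$ there is a constant $c_L$ such that the following holds with $K=\Lambda^{c_L}$. Let $P$ be a depth-$L$, $\Lambda$-smooth transformer, let $V$ be $Q$-revealing, and let $\mu$ be a product of $n$ blocks. Draw $x\sim\mu$, and obtain $\tilde x$ by redrawing a uniformly random set $I$ of $m\le n/2$ blocks.

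Give $x$ to $V$, and give either $x$ or $\tilde x$ to $P$. The two resulting distributions of $(x,\ \text{coins of }V,\ \text{transcript})$ have TV distance at most

$$\frac{m\,(C+Q)\,K}{n}.$$

From now on, $K$ denotes this quantity for the model under discussion. For a smooth family, $K=N^{o(1)}$.

The proof is in Appendices A.1–A.3. Approximating the model by a constant-depth circuit is not enough, because the errors accumulate over $C$ tokens. We use circuits only to locate each attention score within an additive constant. On a subcube where these rough scores have shallow decision trees, we bound the sensitivity of the exact model. The multi-switching lemma supplies such subcubes for all possible transcripts at once, which handles the interaction.

**Corollary 4.2 (Prover elimination).** In the setting of Theorem 4.1, suppose that $F^*$ equals $y^*$ on the support of $\mu$ and that $P$ has advantage $\gamma$. If

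$$m(C+Q)K\le\gamma n/2,$$

then there are a set $I$ of $m$ blocks, a fixing of the other blocks within their supports, and a deterministic blind prover $P_0$ announcing $y^*$, such that $V$ accepts $P_0$ with probability at least $s+\gamma/2$. The probability is over the blocks in $I$ and the coins of $V$.

*Proof.* Let $X=\mathbf 1[y=y^*]\cdot(\mathbf 1[V\text{ accepts}]-s)$. By soundness, $\Pr[y\ne y^*\text{ and }V\text{ accepts}]\le s\Pr[y\ne y^*]$. Hence $\mathbb E X\ge\gamma$ when $P$ reads $x$. Since $X$ ranges over an interval of length one, Theorem 4.1 gives $\mathbb EX\ge\gamma/2$ when $P$ reads $\tilde x$.

Fix $I$, $\tilde x$ and the model's coins so that the conditional expectation is still at least $\gamma/2$. The model is now a deterministic blind prover, and it must announce $y^*$. The blocks of $x$ outside $I$ are fixed, and those in $I$ retain their distribution. ∎

**Remark 4.3 (Computational soundness).** The only cheating provers in our proofs are copies of the model, run on some input with fixed coins. All our lower bounds therefore hold even if $V$ is sound only against such provers.

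## 5 Lower Bounds for Self-Proving Models

### 5.1 Verifiers with Small Memory

For $f:\{0,1\}^n\to\{0,1\}$, the task $\mathrm{Look}_f$ has $N=3n$ input bits: a table of pairs $(e_i^0,e_i^1)_{i\le n}$, followed by selectors $a_1,\dots,a_n$. Its answer is $f(e_1^{a_1},\dots,e_n^{a_n})$.

The *block sensitivity* $\mathrm{bs}(f)$ is the maximum, over inputs $z$, of the number of disjoint sets of coordinates each of which changes $f(z)$ when flipped.

**Theorem 5.1.** For every nonconstant $f$ there is a distribution $\mu$ with the following property. For every $w$-bit streaming verifier for $\mathrm{Look}_f$, a depth-$L$, $\Lambda$-smooth transformer with advantage $\gamma$ on $\mu$ satisfies

$$(C+w)\,w\ \ge\ \frac{\gamma^3\,\mathrm{bs}(f)}{260\,K}.$$

The proof is in Appendix A.4. Since $\mathrm{bs}(\mathrm{OR})=n$, a smooth transformer needs $N^{1-o(1)}$ tokens to gain any constant advantage on $\mathrm{Look}_{\mathrm{OR}}$ when $w=N^{o(1)}$. For general $f$ we obtain a characterization.

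**Corollary 5.2.** For a family of functions $f$, the following are equivalent.

1. On every input distribution, some smooth transformer with $C=N^{o(1)}$ has advantage $1/3$ with respect to some $N^{o(1)}$-bit streaming verifier for $\mathrm{Look}_f$.
2. $\mathrm{bs}(f)=N^{o(1)}$.

When they hold, an $N^{o(1)}$-bit streaming algorithm computes $\mathrm{Look}_f$ without a prover.

*Proof.* Theorem 5.1 gives (1) ⇒ (2). Every $f$ has a decision tree of depth at most $\mathrm{bs}(f)^3$ (Beals et al., 2001). Under (2), a streaming algorithm can follow this tree using one pass per query. The tree also gives a DNF for $\mathrm{Look}_f$ of size $2^{N^{o(1)}}$, so a smooth transformer answers correctly by Proposition 6.1. A verifier that recomputes the answer then gives (1). ∎

### 5.2 Verifiers with Bounded Time

For $f:\{0,1\}^\lambda\to\{0,1\}$, let $\mathrm{All}_f(u_1,\dots,u_n)=\bigwedge_i f(u_i)$, so that $N=n\lambda$. The verifier now has unrestricted access to the input, but too little time to evaluate $f$.

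**Theorem 5.3.** There is an absolute constant $c$ such that the following holds for every $\gamma>0$, every sufficiently large $t\ge N$, and all depth-$L$, $\Lambda$-smooth transformers.

(a) Suppose no bounded-error algorithm computes $f$ in time $t\log^ct$ with random access to $t^c$ bits of advice. Then there is a distribution $\nu$ on $f^{-1}(1)$ such that, for every $0$-revealing time-$t$ verifier for $\mathrm{All}_f$, advantage $\gamma$ on $\nu^n$ requires

$$C\ge\frac{\gamma n}{2K}.$$

(b) Suppose $f$ has no nondeterministic circuit of size $t^c$. Then there is a distribution $\nu$ on $f^{-1}(1)$ such that, for every $Q$-revealing time-$t$ verifier for $\mathrm{All}_f$, advantage $\gamma$ on $\nu^n$ requires

$$(C+Q)(Q+1)\ge\frac{\gamma^3n}{66K}.$$

In both parts, $\nu$ depends on neither the verifier nor the model.

The proof is in Appendix A.5. Part (b) says that if smooth models can prove batches succinctly on every distribution, then single instances already have short non-interactive proofs.

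**Corollary 5.4 (Batch unsatisfiability).** Fix $a>1$ and $\gamma>0$. Assume that unsatisfiability of 3-CNFs on $v$ variables requires circuits of size $2^{\Omega(v)}$. Let $f$ be this problem with $v=\lceil c'\log n\rceil$, for a large enough constant $c'$.

There is a distribution on which a smooth transformer with advantage $\gamma$, with respect to any public-coin time-$N^a$ verifier for $\mathrm{All}_f$, has $C\ge N^{1-o(1)}$. If the assumption holds for nondeterministic circuits, there is a distribution on which every time-$N^a$ verifier forces the two parties to produce $N^{1/2-o(1)}$ tokens in total.

*Proof.* Encode a formula by the indicator vector of its clauses, so that $\lambda=O(v^3)$ and $n=N^{1-o(1)}$. For large $c'$, the assumed size exceeds the fixed polynomial in $t=N^a$ that Theorem 5.3 requires. For the last claim, note that each query token contributes at most $\Lambda$ to $Q$. ∎

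Some assumption is unavoidable here: if $\mathsf P=\mathsf{NP}$, a quasi-linear-time verifier needs no help.

**Corollary 5.5 (Orthogonal Vectors).** Consider deciding whether two lists of $k$ vectors in $\{0,1\}^{\lceil\log^2k\rceil}$ contain an orthogonal pair. Assume this requires time $k^{2-o(1)}$ for bounded-error algorithms with polynomial advice. Fix $\alpha\in(0,1)$, $\varepsilon\in(0,\alpha/2)$ and $\gamma>0$.

Then there is a distribution on $N$-bit Orthogonal Vectors instances of polylogarithmic dimension on which a smooth transformer with advantage $\gamma$, with respect to any public-coin time-$N^{2-\alpha}$ verifier, has $C\ge N^{\alpha/2-\varepsilon}$ for large $N$.

*Proof.* Let $f$ state that an instance with lists of size $k$ has no orthogonal pair. Merge $n$ such instances. In the $i$th, append $(\mathrm{bin}(i),\overline{\mathrm{bin}(i)})$ to the vectors of the first list and $(\overline{\mathrm{bin}(i)},\mathrm{bin}(i))$ to those of the second. Vectors from different instances are then never orthogonal.

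The merged instance thus encodes $\mathrm{All}_f$, up to reordering positions and inserting constants. Neither change affects the proof of Theorem 5.3(a). Taking $k=\Theta(N^{1-\alpha/2+\varepsilon/2})$ gives $t=k^{2-\Omega(1)}$ and $n=N^{\alpha/2-\varepsilon/2-o(1)}$. ∎

## 6 Proving with More Tokens or Less Smoothness

We now show that our tasks are easy to answer, and that either of two resources makes proving possible.

**Proposition 6.1.** Consider a deterministic prover over $\{0,1\}$ with a transcript of polynomial length.

(a) If each generated bit is computed from the context by a depth-$L$, size-$S$ circuit of NOT gates and unbounded fan-in AND and OR gates, then the prover is a depth-$L$, $O(\log(SN))$-smooth transformer.

(b) If each generated bit is computed by a fan-in-two circuit of depth $O(\log N)$, then for every fixed $\delta\in(0,1)$ the prover is an $O(N^\delta)$-smooth transformer of depth $O(1/\delta)$ and polynomial size.

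*Proof.* Use scalar states, clipped to $[0,1]$. Before each generated bit, insert one blank per gate in topological order. Each blank computes its gate in the appropriate layer, and states are otherwise unchanged. The generated bit is $1$ with probability equal to the last state.

For (a), take $S$ to bound the fan-in as well. An OR gate attends to its inputs with scores $(\ln S)h_k$. The head output $u$ is $0$ if all inputs are $0$, and at least $1/2$ otherwise. So $\min(1,2u)$ is the gate's value. AND is symmetric, and NOT is $1-u$.

For (b), cut the circuit into $O(1/\delta)$ slices of depth at most $\delta\log N$. A gate at the top of a slice is a formula with at most $N^\delta$ leaves. Read each leaf with its own head, and evaluate the formula using $\min$, $\max$ and $1-u$. This map is $1$-Lipschitz in each argument. ∎

Each task in Table 1 has constant-depth circuits of polynomial size. By part (a), an $O(\log N)$-smooth transformer answers it correctly on every input with one token. For $\mathrm{Look}_{\mathrm{OR}}$ no blanks are needed: each selector position performs its lookup in the first layer, and the last position takes the OR in the second.

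**Less smoothness.** Each of the tasks asks whether a sum vanishes:

$$\sum_i\big((1-a_i)e_i^0+a_ie_i^1\big),\qquad \sum_{i,z}\prod_g\big(1-X_{i,g}\,\mathrm{viol}_g(z)\big),\qquad \sum_{i,j}\prod_g\big(1-A_{i,g}B_{j,g}\big).$$

Here $X_{i,g}$ indicates that formula $i$ contains clause $g$, $\mathrm{viol}_g(z)$ indicates that assignment $z$ violates that clause, and $A,B$ are the two lists of vectors.

Take list lengths to be powers of two. Extend the input arrays multilinearly in $i$ and $j$, over a large enough prime field of polynomial size. Each sum then has $O(\log N)$ Boolean variables and polylogarithmic degree. Sum-check proves its value with public coins and polylogarithmic communication. The verifier needs quasi-linear time, one pass and polylogarithmic memory (Lund et al., 1992; Cormode, Thaler and Yi, 2011).

The prover's messages are constant-depth compositions of iterated sums and products in this field, so they have logarithmic-depth circuits. By part (b), an $O(N^\delta)$-smooth transformer of constant depth has Verifiability $1$ with polylogarithmically many tokens.

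**More tokens.** For $\mathrm{Look}_{\mathrm{OR}}$, a smooth model can copy out the input in the order $(e_i^0,e_i^1,a_i)_{i\le n}$. An $O(\log N)$-bit verifier evaluates the answer on the copy, and compares the copy with the input using a polynomial fingerprint. This takes $N+1$ tokens, so the bound $N^{1-o(1)}$ is tight.

**Remark 6.2 (Transcript Learning).** The sample bound of Amit et al. grows with both the transcript length and the norm of a good parameter vector. Consider a standard constant-depth architecture in which the quantities of Remark 3.4 are at most $N^{o(1)}(1+\|\theta\|)$. For $\mathrm{Look}_{\mathrm{OR}}$ and any $N^{o(1)}$-bit verifier, Theorem 5.1 shows that constant advantage requires $C\ge\sqrt N$ or $\|\theta\|\ge N^{\Omega(1)}$. No choice of proof system makes both quantities small.

## 7 Conclusion

A model family can contain a perfect solver for a task, and the task can have a very efficient Interactive Proof, while the family contains no succinct Self-Proving model. For smooth transformers, this happens because a short transcript depends on too little of the input. In our settings, redesigning the verifier cannot remove the need for long outputs or less smooth models. Since $\mathsf{AC}^0$ provers are a special case, the same lower bounds show that succinct proofs of $\mathsf{AC}^0$ statements can require provers outside $\mathsf{AC}^0$.

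**Limitations.** The bounds are asymptotic, and the exponent $c_L$ grows with the depth. They give no numerical guarantee for a deployed model and do not address the GCD experiment itself. They cover sampling at temperature $N^{-o(1)}$ or higher, but not greedy decoding with arbitrarily small margins. The hard distributions are chosen by us.

Theorem 5.1 is vacuous once $w$ exceeds $\sqrt N$. For private-coin, time-bounded verifiers, we leave open whether $N^{1/2-o(1)}$ can be improved to $N^{1-o(1)}$.

## A Formal Proofs

In Appendices A.1–A.3, implicit constants depend only on $L$.

Fix two possible contents $x_i^0,x_i^1$ for each block, and write $x(b)=(x_i^{b_i})_{i\le n}$ for $b\in\{0,1\}^n$. For a fixed transcript $\tau$, every quantity computed by the model on the context $x(b)\tau$ is a function of $b$. We write $b^i$ for $b$ with coordinate $i$ flipped, and $b^R$ for $b$ with the set $R$ flipped. Note that $n\le2^\Lambda$.

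### A.1 Rough Scores Have Constant-Depth Circuits

Call a function of $b$ *simple* if it takes at most $2^{\Lambda^{O(1)}}$ values, and the indicator of each value has a constant-depth AND/OR/NOT circuit of size $2^{\Lambda^{O(1)}}$. We use three closure properties. Each may enlarge the implicit constants, but they are applied only $O(L)$ times in sequence.

1. **Composition.** Any function of $\Lambda^{O(1)}$ simple functions is simple. Take an OR over the relevant tuples of values.

2. **Selection.** Given $2^{\Lambda^{O(1)}}$ simple functions $g_k$ and a total order on pairs (index, value), the largest of the pairs $(k,g_k(b))$ is simple. A pair wins exactly when it occurs and no larger pair occurs.

3. **Derandomization.** Let $g$ take values in a metric space. Suppose a random simple function $G$ is within $\eta$ of $g$ at each $b$ with probability at least $0.9$. Then some simple function is within $3\eta$ of $g$ everywhere, and takes only values that $G$ can take.

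To prove property 3, use Hoeffding's inequality and a union bound to fix $O(n)$ samples of $G$ such that, at every $b$, at least $3/4$ of them are within $\eta$ of $g(b)$. There are constant-depth, polynomial-size circuits that output $1$ when at least $3/4$ of their inputs are $1$, and $0$ when at most $1/4$ are (Ajtai, 1983). For each sample, apply such a circuit to the bits recording which samples lie within $2\eta$ of it.

Every accurate sample passes this test. Every passing sample is within $2\eta$ of an accurate one, and hence within $3\eta$ of $g(b)$. Select the first passing sample.

**Lemma A.1.** For every transcript, each score $\sigma_k$ and each $\ln Z$ in the model is within $10$ of a simple function, at every $b$.

*Proof.* Let $\eta=(9\Lambda^3)^{-L}$. By induction on $\ell$, we construct simple functions $\hat h^\ell_j$ with values in the unit ball that are within $\varepsilon_\ell=(9\Lambda^3)^\ell\eta$ of $h^\ell_j$. Each $h^0_j$ depends on at most one bit, so it is itself simple.

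Fix a head in layer $\ell$. Let $\hat\sigma_k$, $\hat Z$ and $\hat u$ be its quantities when computed from the states $\hat h^{\ell-1}$. Each $\hat\sigma_k$ is simple, and

$$|\hat\sigma_k-\sigma_k|\le2\Lambda\varepsilon_{\ell-1}\le1,\qquad|\ln\hat Z-\ln Z|\le1.$$

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|\hat u-u\|\le5\Lambda\varepsilon_{\ell-1}$.

Draw independent standard Gumbel variables $\xi_k$, and let $k^*$ maximize $\hat\sigma_k+\xi_k$. By the Gumbel-max identity, $k^*$ has the softmax distribution, and the maximum is distributed as $\ln\hat Z$ plus a standard Gumbel variable. For fixed $\xi$, both the maximum and $\hat h^{\ell-1}_{k^*}$ are simple, by selection.

The maximum is within $3$ of $\ln\hat Z$ with probability above $0.9$. Derandomization gives a simple function within $9$ of $\ln\hat Z$, and so within $10$ of $\ln Z$.

The vector $\hat h^{\ell-1}_{k^*}$ has mean $\hat u$ and norm at most one. By Chebyshev's inequality, the average of $\lceil10/\eta^2\rceil=\Lambda^{O(1)}$ independent copies is within $\eta$ of $\hat u$ with probability at least $0.9$. Composition and derandomization give a simple function, with values in the unit ball, within $3\eta$ of $\hat u$.

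Define $\hat h^\ell_j$ by applying $\varphi$ to $\hat h^{\ell-1}_j$ and these approximations for all heads. It is simple, and its error is at most

$$\Lambda\varepsilon_{\ell-1}+\Lambda^2(5\Lambda\varepsilon_{\ell-1}+3\eta)\le\varepsilon_\ell .\qquad∎$$

### A.2 From Rough Scores to Exact Sensitivity

Let $U$ be a subcube of $\{0,1\}^n$ and let $D\ge1$. A real function $g$ is *$D$-anchored* on $U$ if every $b\in U$ has an *anchor*: a set of at most $D$ free coordinates such that $|g(b')-g(b)|\le20$ for all $b'\in U$ that agree with $b$ on this set.

**Lemma A.2.** If all scores and all the functions $\ln Z$ are $D$-anchored on $U$, then every hidden state $h$ satisfies

$$\sum_{i\text{ free in }U}\|h(b^i)-h(b)\|\le\Lambda^{O(1)}D^2\qquad\text{for all }b\in U.$$

*Proof.* Let $\kappa$ bound this sum for all states of the previous layer. For layer $0$, we can take $\kappa=2$. The corresponding sum for each score in the current layer is at most $2\Lambda\kappa$.

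Fix a head and a point $b\in U$. Put $W_k=e^{\sigma_k}$ and $\alpha_k=W_k/Z$. Then

$$\|u(b^i)-u(b)\|\le\sum_k\alpha_k(b)\,\|h_k(b^i)-h_k(b)\|+\|\alpha(b^i)-\alpha(b)\|_1 .$$

Summed over $i$, the first term is at most $\kappa$. Let $T$ be an anchor of $\ln Z$ at $b$. The coordinates $i\in T$ contribute at most $2D$ to the second term. For $i\notin T$, we use

$$\|\alpha(b^i)-\alpha(b)\|_1\le\frac2{Z(b)}\sum_k|W_k(b^i)-W_k(b)| .$$

Call a pair $(i,k)$ with $i\notin T$ a *jump* if $\sigma_k(b^i)>\sigma_k(b)+20$. A pair that is not a jump satisfies

$$|W_k(b^i)-W_k(b)|\le e^{20}\,W_k(b)\,|\sigma_k(b^i)-\sigma_k(b)|,$$

so these pairs sum to at most $2e^{20}\Lambda\kappa Z(b)$.

For a jump, $|W_k(b^i)-W_k(b)|\le W_k(b^i)$, and $i$ lies in the anchor of $\sigma_k$ at $b$. Thus each $k$ has at most $D$ jumps.

Let $R$ contain each free coordinate outside $T$ independently with probability $1/(2D)$. Fix a jump $(i,k)$. With probability at least $1/(4D)$, the set $R$ contains $i$ and no other element of the anchor of $\sigma_k$ at $b^i$. In that event, $W_k(b^R)\ge e^{-20}W_k(b^i)$. Hence

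$$\sum_{\text{jumps }(i,k)}W_k(b^i)\le4e^{20}D^2\sum_k\mathbb E\,W_k(b^R)=4e^{20}D^2\,\mathbb E\,Z(b^R)\le4e^{40}D^2Z(b),$$

where the last step holds because $R$ avoids $T$.

So each head has total sensitivity $O(\Lambda\kappa+D^2)$, and each new state has total sensitivity $O(\Lambda^3\kappa+\Lambda^2D^2)$. Iterating over $L$ layers proves the lemma. ∎

### A.3 Proof of Theorem 4.1

A *$p$-random restriction* leaves each coordinate free independently with probability $p$, and sets the others uniformly. The following is Lemma 14 of Bene Watts et al. (2019), with the depth of the bottom trees set to $\lceil\log S\rceil$.

**Fact A.3 (Multi-switching).** There is an absolute constant $c_0$ with the following property. Take a depth-$d$ AND/OR/NOT circuit whose size and number of outputs are at most $S$, and let $p=(c_0\log S)^{-d}$. For every integer $q\ge1$, a $p$-random restriction satisfies the following except with probability $S2^{-q}$. There is a decision tree of depth $2q$, at each leaf of which every output has a decision tree of depth at most $\lceil\log S\rceil$.

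For an input $z$ and a generated position $j$, let $P_j(z,\tau)$ be the model's distribution for that position, given $z$ and the preceding tokens of $\tau$. Define

$$\Delta(z,z',\tau)=\min\Big\{1,\ \sum_j\mathrm{TV}\big(P_j(z,\tau),P_j(z',\tau)\big)\Big\}.$$

**Lemma A.4.** For every nonempty set $\mathcal T$ of transcripts and uniform $b$,

$$\mathbb E_b\max_{\tau\in\mathcal T}\sum_{i=1}^n\Delta\big(x(b),x(b^i),\tau\big)\le(C+\log|\mathcal T|)\,\Lambda^{O(1)}.$$

*Proof.* For each $\tau$, form one circuit that outputs the binary index of the value of every approximation in Lemma A.1. All these circuits have depth $O(1)$ and size at most a common $S=2^{\Lambda^{O(1)}}$. Apply Fact A.3 with $q=\lceil\log(nS|\mathcal T|)\rceil$. With probability at least $1-1/n$, the restriction is *good*, meaning that the conclusion holds for every $\tau\in\mathcal T$.

Generate the restriction from a uniform $b$ and an independent set $J$ of free coordinates. Let $\tau(b)$ attain the maximum in the lemma, and let $\Delta_i$ be the corresponding summands. These do not depend on $J$.

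If the restriction is good, follow the tree for $\tau(b)$ along $b$. This leads to a subcube $U\ni b$ in which all but at most $2q$ coordinates of $J$ are free. On $U$, every approximation has a decision tree of depth $D=\lceil\log S\rceil^2$. The approximation error is at most $10$, so the paths of these trees are anchors for the true functions. Lemma A.2 and the Lipschitz bound on $\psi$ give

$$\sum_{i\in J}\Delta_i\le2q+C\Lambda^{O(1)}D^2 .$$

If the restriction is not good, the sum is at most $n$. Taking expectations,

$$p\cdot\mathbb E_b\sum_{i=1}^n\Delta_i\le2q+C\Lambda^{O(1)}D^2+1 .$$

Since $1/p$, $D$ and $\log(nS)$ are all $\Lambda^{O(1)}$, the lemma follows. ∎

**Lemma A.5.** Fix the input and coins of $V$. The transcript distributions obtained when the model reads $z$ and when it reads $z'$ have TV distance at most $2\,\mathbb E_\tau\Delta(z,z',\tau)$, where $\tau$ is drawn from the run on $z$.

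*Proof.* Couple the two runs maximally, one token at a time, until they disagree. Let $\delta_j=\mathrm{TV}(P_j(z,\tau),P_j(z',\tau))$ along the first run. This quantity is determined by the tokens before position $j$. Let $j^*$ be the first position at which the running sum of the $\delta_j$ exceeds $1$, and set $j^*=\infty$ if there is none.

The probability of a disagreement before $j^*$ is at most $\mathbb E\sum_{j<j^*}\delta_j\le\mathbb E\Delta$. Also, $\Pr[j^*<\infty]\le\Pr[\Delta=1]\le\mathbb E\Delta$. ∎

*Proof of Theorem 4.1.* Fix the coins of $V$, and let $\mathcal T$ be the set of all transcripts that can arise with these coins. Each sequence of generated tokens defines a deterministic blind prover. Therefore $|\mathcal T|\le|\Sigma|^C2^Q$, and $\log|\mathcal T|\le C\Lambda+Q$.

Pass from $x$ to $\tilde x$ by redrawing the blocks of $I$ one at a time, in random order. The verifier holds $x$ throughout. Before each step, the model's input $z$ has distribution $\mu$. Given the past, the next block $i$ is uniform among at least $n/2$ candidates, and its new content can be taken from an independent $x'\sim\mu$. By Lemma A.5, the step changes the joint distribution of $x$ and the transcript by at most

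$$\frac4n\ \mathbb E_{z,x'}\max_{\tau\in\mathcal T}\sum_{i=1}^n\Delta\big(z,\ z^{\,i\leftarrow x'_i},\ \tau\big),$$

where $z^{\,i\leftarrow x'_i}$ is $z$ with block $i$ replaced by $x'_i$.

Draw $x^0,x^1\sim\mu$ and a uniform $b$ independently, and let $\bar b$ be the complement of $b$. Then $(z,x')$ is distributed as $(x(b),x(\bar b))$, and $z^{\,i\leftarrow x'_i}$ becomes $x(b^i)$. By Lemma A.4, each step costs at most $(C+Q)\Lambda^{O(1)}/n$. Sum over the $m$ steps and average over the coins. ∎

### A.4 Proof of Theorem 5.1

Let $\zeta$ be the distribution on pairs of bits that gives probability $1/2$ to $00$, and $1/4$ to each of $01$ and $10$. The next lemma is the argument of Bar-Yossef et al. (2004). We include it because we need completeness only on average.

**Lemma A.6.** Alice holds $\alpha\in\{0,1\}^m$ and Bob holds $\beta\in\{0,1\}^m$. Suppose a $c$-bit protocol with shared coins accepts $\zeta^m$ with probability at least $s+\varepsilon$. Suppose also that it accepts every input with exactly one coordinate $\alpha_j=\beta_j=1$ with probability at most $s$. Then $\varepsilon\le4\sqrt{c/m}$.

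*Proof.* Sample coordinate $j$ by choosing a uniform player $D_j$, who receives a uniform bit while the other receives $0$. Let $r$ be the coins and $\Pi$ the communication. By independence of the coordinates,

$$\sum_jI(\Pi;\alpha_j\beta_j\mid D,r)\le c.$$

Fix $j$, $r$ and $D_{-j}$. Let $\Pi^{ab}$ be the distribution of $\Pi$ when coordinate $j$ is set to $ab$. The players' remaining inputs are now independent, so they act as private coins.

Let $\mathsf h$ be Hellinger distance, normalized so that $\mathrm{TV}\le\sqrt2\,\mathsf h$. Bar-Yossef et al. show two facts. First, $\mathsf h(\Pi^{00},\Pi^{11})=\mathsf h(\Pi^{01},\Pi^{10})$. Second, a sample from one of two equally likely distributions carries at least $\mathsf h^2$ bits of information about which one was used.

Put $\rho^2=\mathsf h^2(\Pi^{00},\Pi^{01})+\mathsf h^2(\Pi^{00},\Pi^{10})$. By the second fact, $\mathbb E\rho^2\le2c/m$ for uniform $j$. By the first fact and the triangle inequality, $\mathrm{TV}(\Pi^{00},\Pi^{11})\le2\rho$. The $\zeta$-mixture of the $\Pi^{ab}$ is within $\rho/2$ of $\Pi^{00}$. Averaging gives $\varepsilon\le\frac52\mathbb E\rho\le4\sqrt{c/m}$. ∎

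*Proof of Theorem 5.1.* Choose $z$ with disjoint sensitive sets $B_1,\dots,B_{\mathrm{bs}(f)}$. Given bits $\alpha_j,\beta_j$, define an input by

$$(e_i^0,e_i^1,a_i)=(z_i,\ z_i\oplus\alpha_j,\ \beta_j)\quad\text{for }i\in B_j,$$

and $(e_i^0,e_i^1,a_i)=(z_i,z_i,0)$ for all other $i$. The looked-up string is $z$ with $B_j$ flipped exactly when $\alpha_j=\beta_j=1$.

Let $\mu$ draw the pairs $(\alpha_j,\beta_j)$ independently from $\zeta$. This is a product of $\mathrm{bs}(f)$ blocks, with the constant positions added to any block. The answer is $f(z)$ throughout the support, and it differs from $f(z)$ when exactly one pair equals $11$.

Let $m=\lceil129w/\gamma^2\rceil$, and suppose that $m(C+w)K\le\gamma\,\mathrm{bs}(f)/2$. Corollary 4.2 gives $m$ free blocks and a blind prover $P_0$.

Alice, who knows the table, and Bob, who knows the selectors, simulate $V$ with shared coins. In each pass, Alice sends Bob the memory after the table, and Bob returns the memory after the selectors. Between passes, both simulate the conversation with $P_0$, which requires no access to the input. They communicate at most $2w$ bits.

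By Corollary 4.2 and soundness, Lemma A.6 applies with $\varepsilon=\gamma/2$. It gives $m\le128w/\gamma^2$, a contradiction. Hence $m(C+w)K>\gamma\,\mathrm{bs}(f)/2$, and $m\le130w/\gamma^2$ yields the theorem. ∎

### A.5 Proof of Theorem 5.3

In this subsection, implicit constants may depend on $\gamma$, but exponents do not. Either hypothesis implies that $f$ is nonconstant.

**Part (a).** A *test* is a function of $u\in\{0,1\}^\lambda$ obtained from a time-$t$ verifier by fixing its coins, the messages it receives, and all of its input except one instance $u$. Each test has description length and running time $\tilde O(t)$.

Consider the zero-sum game in which one player chooses a test $A$, the other chooses $(u,u')\in f^{-1}(1)\times f^{-1}(0)$, and the payoff is $A(u)-A(u')$. Suppose its value is at least $\gamma/2$. Then some distribution on tests separates every yes-instance from every no-instance by that gap. By Hoeffding's inequality and a union bound, a list of $O(\lambda)$ tests retains a gap of $\gamma/4$. Running $O(1)$ random tests from the list and comparing with a threshold computes $f$, contrary to the hypothesis.

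By the minimax theorem, there are therefore distributions $\nu$ on $f^{-1}(1)$ and $\nu_0$ on $f^{-1}(0)$ that every test separates by less than $\gamma/2$.

Suppose that $CK\le\gamma n/2$, and apply Corollary 4.2 to $\nu^n$ with $m=1$. Talking to $P_0$, the verifier accepts with probability at least $s+\gamma/2$ when the free instance is drawn from $\nu$. By soundness, it accepts with probability at most $s$ when that instance is drawn from $\nu_0$. Fix its coins so as to preserve this gap. Since $V$ is $0$-revealing and $P_0$ is blind, all messages are now fixed. We have obtained a test with gap at least $\gamma/2$, a contradiction. ∎

For part (b), we use the set lower bound protocol of Goldwasser and Sipser (1986), together with the standard inclusion of promise-$\mathsf{AM}$ in promise-$\mathsf{NP}/\mathrm{poly}$.

**Fact A.7.** There are nondeterministic circuits, of size polynomial in the input length and $1/\varepsilon$, that take a circuit $A$ and an integer $g\ge0$, accept if $|A^{-1}(1)|\ge g$, and reject if $|A^{-1}(1)|<(1-\varepsilon)g$.

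**Part (b).** *The distribution.* Call a nondeterministic circuit *safe* if it accepts only inputs in $f^{-1}(1)$. Let $c_1$ be an absolute constant, large enough for the construction below, and take $c\ge c_1+2$.

Suppose that every distribution on $f^{-1}(1)$ were accepted with probability at least $\gamma/8$ by some safe circuit of size $t^{c_1}$. Apply this repeatedly to the uniform distribution on the inputs not yet covered. After $O(\lambda)$ steps, the OR of the circuits computes $f$, contrary to the hypothesis. So some distribution $\nu$ on $f^{-1}(1)$ admits no such circuit.

Let $m=\lceil32(Q+1)/\gamma^2\rceil$, and suppose that $m(C+Q)K\le\gamma n/2$. We build such a circuit for $\nu$ from the blind prover $P_0$ of Corollary 4.2.

*Records.* For verifier coins $r$ and free instances $u=(u_1,\dots,u_m)$, let the *record* $\pi_r(u)$ consist of the messages exchanged with $P_0$ and the verifier's decision. For each $r$ there are at most $2^{Q+1}$ records.

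Given any such record $\pi$, we can test whether $\pi_r(u)=\pi$ without running $P_0$. We feed $V$ the answers in $\pi$, and compare its queries and decision with those in $\pi$. This test has circuits of size $t^{O(1)}$.

*One instance has little effect on the record.* Draw $z_j^0,z_j^1\sim\nu$ independently for $j\le m$, draw $b\in\{0,1\}^m$ uniformly, and set $u_j=z_j^{b_j}$. Given $r$ and all the $z$'s, let $p_j^0$ and $p_j^1$ be the distributions of the record conditioned on $b_j=0$ and on $b_j=1$.

The bits of $b$ are independent, so $\sum_jI(\pi_r(u);b_j\mid r,z)\le Q+1$. For uniform $j$, Pinsker's inequality gives

$$\mathbb E\,\mathrm{TV}(p_j^0,p_j^1)\le\sqrt{2(Q+1)/m}\le\gamma/4 .$$

*A value that certifies yes-instances.* Let $\omega$ consist of $r$, a uniform $j$, all the $z$'s except $z_j^1$, and a record $\pi\sim p_j^0$. For $v\in\{0,1\}^\lambda$, let $n_\omega(v)$ count the choices of $b_{-j}$ that produce $\pi$ when $u_j=v$. Note that $n_\omega(z_j^0)\ge1$. Define

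$$\mathrm{val}(v)=\mathbb E_\omega\left[\mathbf 1[\pi\text{ accepts}]\cdot\min\Big\{1,\frac{n_\omega(v)}{n_\omega(z_j^0)}\Big\}\right].$$

If $p_{j,v}$ is the distribution of the record when $u_j=v$, then

$$\mathrm{val}(v)=\mathbb E\sum_{\pi\text{ accepting}}\min\{p_j^0(\pi),\,p_{j,v}(\pi)\}.$$

If $f(v)=0$, soundness gives $\mathrm{val}(v)\le s$. If $v\sim\nu$, we may take $v=z_j^1$, and so

$$\mathbb E_v\,\mathrm{val}(v)\ge(s+\gamma/2)-\mathbb E\,\mathrm{TV}(p_j^0,p_j^1)\ge s+\gamma/4.$$

Since $\mathrm{val}\le1$, we have $\mathrm{val}(v)\ge s+\gamma/8$ with probability at least $\gamma/8$ over $v\sim\nu$.

*The circuit.* By Hoeffding's inequality and a union bound, fix $O(\lambda)$ samples of $\omega$ whose empirical average is within $\gamma/64$ of $\mathrm{val}(v)$ for every $v$. Hard-wire these samples and the numbers $n_\omega(z_j^0)$.

On input $v$, the circuit guesses an integer $g_\omega$ for each sample. It checks $g_\omega$ as a lower bound on $n_\omega(v)$ using Fact A.7 with $\varepsilon=\gamma/64$. It accepts if all checks pass and the empirical average, with $g_\omega$ in place of $n_\omega(v)$, is at least $s+\gamma/16$.

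If $\mathrm{val}(v)\ge s+\gamma/8$, guessing the true counts leads to acceptance. Conversely, acceptance implies $\mathrm{val}(v)\ge s+\gamma/16-2\gamma/64>s$, and hence $f(v)=1$.

The circuit is therefore safe, has size at most $t^{c_1}$, and accepts $\nu$ with probability at least $\gamma/8$. This contradicts the choice of $\nu$. Hence $m(C+Q)K>\gamma n/2$, and $m\le33(Q+1)/\gamma^2$ completes the proof. ∎
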